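\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}

\title{The Memory Cost of a Global Reward -- Tight Bounds for the Vanishing Signal-to-Noise Ratio Problem in Teams of Learning Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $W$ learning automata are rewarded according to their joint performance, each of them moves the reward probability by only about $1/W$. This vanishing signal-to-noise ratio is considered inherent to automata teams, and the Tsetlin Machine was designed to get around it. The evidence, however, concerns particular automata. In this paper, we determine how much memory the problem costs the best possible automata. The answer is governed by the \emph{team signal} $A$, which measures how far the team can move the payoff before it has learned anything. In smooth identical-payoff games, $\Theta(\log(1/A)+\log\log W)$ bits per automaton are necessary and sufficient to settle in polynomial time on an equilibrium of inverse-polynomial accuracy. As a consequence, polylogarithmically many states suffice to find the exact optimum of the Goore Game, the standard example of the problem. On the other hand, learning a single conjunction from its classification accuracy in polynomial time takes $W^{\Omega(1)}$ states, for any team of finite-state automata. The upper bound uses a clock whose digits are spread across the team. The lower bound combines a finite-time, adaptive analogue of the Hellman--Cover bound with a compression argument, which shows that uninformed automata cannot sufficiently amplify each other's signals.
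\end{abstract}

\section{Introduction}

The simplest way to train many small learners is to reward all of them according to how well they do together. Granmo \cite{Granmo2018} identified the weakness of this approach, the \emph{vanishing signal-to-noise ratio problem}, as a main obstacle to large systems of Learning Automata. He described it as inherent, and built the Tsetlin Machine on local feedback instead. In this paper, we ask whether the obstacle is real for all finite-state automata, and what it costs in memory.

\subsection{The Goore Game}

In the Goore Game \cite{Tsetlin1973,Narendra1989}, each of $W$ automata votes yes or no. A referee evaluates an unknown unimodal function $f$ at the fraction of yes votes, and rewards every automaton independently with the resulting probability. An automaton observes nothing but its own rewards. One vote changes the reward probability by $O(1/W)$, while the random votes of the others typically change it by about $1/\sqrt W$. For Tsetlin Automata, the number of states must therefore grow with the team \cite{Tung1996}. We study the general setting, where the reward probability is a function of all $W$ actions.

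\subsection{State-of-the-art in Team Learning with Finite Memory}

Earlier analyses of the Goore Game fix a learning rule, such as Tsetlin Automata \cite{Tsetlin1973,Tung1996}, variable structure automata \cite{Thathachar1997}, or Bayesian sampling \cite{Granmo2013}. The same is true of work on global rewards in neural populations \cite{Werfel2005,Urbanczik2009}. Convergence results for the Tsetlin Machine and its relatives \cite{Belaid2025,Zhang2026} concern local feedback, and do not show that it is needed. We know of no earlier memory lower bound for the problem that holds for all automata.

For a \emph{single} automaton, Hellman and Cover \cite{Hellman1970} showed that $\Omega(1/\mu)$ states are needed to tell, in the long run, a fair coin from a coin of bias $\mu$. See \cite{Berg2024} for a survey and \cite{Managoli2026} for adversarial sources. The bound fails if the automaton has an external clock \cite{Cover1969}. With a clock, Valiant's amplification \cite{Valiant1984} solves the task with $O(\log(1/\mu))$ states and polynomially many samples \cite{Braverman2021}.

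A team can also pool its memory. Distributed counters and timers are known in population protocols and beeping networks \cite{Angluin2006,Gilbert2015}, where a single agent can make itself heard. Players can further signal through their payoffs \cite{Babichenko2012}. Our upper bound combines these ideas in a setting where no single player is audible.

\subsection{Individual Signal and Team Signal}

One might try to apply the Hellman--Cover bound to each automaton, with $\mu\approx1/W$, and conclude that $\Omega(W)$ states are needed. This conclusion is false. The environment of an automaton contains the other $W-1$ automata, and they can process its signal on its behalf.

To do so, they must be able to produce a payoff difference that a small automaton can detect. In the Goore Game they can, by voting in blocs. If the meaning of each automaton's two actions is hidden, on the other hand, the votes of a bloc nearly cancel. A lower bound must show that the team cannot escape from this situation, whatever transition tables, rare states, and time scales it uses. This is the main technical task of the paper.

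\subsection{Paper Contributions}

Our results are as follows:
\begin{itemize}
\item We prove that $\Theta(\log(1/A)+\log\log W)$ bits per automaton are necessary and sufficient for polynomial-time learning in smooth games with team signal at least $A$ (Theorem~\ref{thm:law}).
\item We prove a time--memory tradeoff for additive games, which have no local optima (Theorem~\ref{thm:lower}). When the signs are uniformly random, a team of $m$-state automata that rises noticeably above chance within $T\ge W$ rounds must have $\log(m\log T)\cdot\log T=\Omega(\log^2W)$. The automata may all be different, and their transition probabilities are arbitrary.
\item We show that the state distribution of an $m$-state automaton, in any given round up to $T$, is $O(m^7\log T)$-Lipschitz in small, adaptively chosen reward biases (Lemma~\ref{lem:sensitivity}).
\item We construct automata with $(\log W)^{O(1)}$ states that find the exact optimum of the Goore Game in polynomial time (Corollary~\ref{cor:goore}).
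\item We show that local feedback saves exponentially many states, already for learning one conjunctive clause (Corollary~\ref{cor:clause}).
\end{itemize}

\subsection{Paper Organization}

Section~\ref{sec:problem} defines the learning problem, and Section~\ref{sec:clock} presents the automata behind the upper bound. Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:consequences} applies them to the Goore Game and to pattern recognition, and Section~\ref{sec:conclusion} lists what remains open.

\section{The Team Learning Problem}\label{sec:problem}

\paragraph{Automata.} Automaton $i\in\{1,\dots,W\}$ has a finite state set $S_i$, an output function $G_i:S_i\to\{-1,+1\}$, and two stochastic transition matrices: $P_{i,+}$ for reward and $P_{i,-}$ for penalty. The initial states are drawn independently from given distributions. These ingredients may depend on $i$ and on the parameters of the problem, but not on the round or on the unknown game. We write $m=\max_i|S_i|$ and call $\log_2m$ the \emph{memory} of the team.

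\paragraph{Games.} A game is a function $F:\{-1,+1\}^W\to[0,1]$. In round $t=0,1,\dots$, automaton $i$ is in state $X_i(t)$ and plays $\alpha_i(t)=G_i(X_i(t))$. As in the Goore Game, each automaton is then rewarded with probability $F(\alpha(t))$ and makes its transition, independently of the others.

\paragraph{Smoothness and Team Signal.} A game is \emph{$\Lambda$-smooth} if switching one action changes $F$ by at most $\Lambda/W$. Let $h(\theta)$ be the expected value of $F$ when the actions are independently $+1$ with probability $\theta$. The \emph{team signal} of $F$ is $\max_\theta h(\theta)-\min_\theta h(\theta)$. An action profile is a \emph{$\mu$-equilibrium} if no single switch raises $F$ by $\mu$ or more.

\begin{definition}\label{def:problem}
Fix constants $\Lambda\ge1$ and $c\ge2$, and let $\mu=W^{-c}$. Let $\mathcal G(W,A)$ be the class of $\Lambda$-smooth games with team signal at least $A$. A team \emph{solves} a game in $T$ rounds if, with probability at least $2/3$, it plays one and the same $\mu$-equilibrium in all rounds $t\ge T$.
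\end{definition}

\paragraph{Additive Games.} For hidden signs $\sigma\in\{-1,+1\}^W$, let
\begin{equation}\label{eq:additive}
F_\sigma(\alpha)=\frac12+\frac1{4W}\sum_{i=1}^W\sigma_i\alpha_i .
\end{equation}
Every automaton has a dominant action, which gains it exactly $1/(2W)$. The only $\mu$-equilibrium is $\alpha=\sigma$, with payoff $3/4$. The team signal is $|\sum_i\sigma_i|/(2W)$. All our lower bounds use these games.

Throughout, $W$ is sufficiently large, and implicit constants may depend on $\Lambda$ and $c$.

\section{The Collective Clock}\label{sec:clock}

Our automata are identical and perform a local search. In each \emph{trial}, an automaton occasionally proposes to switch its action, and then tests whether the switch raises the payoff. With a clock, the test needs few states. The clock has $O(\log W)$ binary digits, which is too many for one automaton. Each automaton therefore stores only one of them.

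\subsection{Parameters}

Let $M=\lceil2/\mu\rceil$ and $Q=M^3W$. The number of trials $N=2^{d'}$ is the least power of two with $N\ge Q^2W^3$, and the proposal probability is $\rho=Q/N$. A trial consists of $2^d$ \emph{ticks}, where $d=O(\log W)$ is the even number given by Lemma~\ref{lem:compare}. Finally, let
\[
B=\max\{d+d',\lceil4\Lambda/A\rceil\},\qquad R=\lceil\kappa(B/A)^2\ln W\rceil ,
\]
where $\kappa$ is a sufficiently large constant.

\subsection{Reading the Clock}\label{sec:read}

Every automaton joins one of $B$ groups, uniformly at random. During tick $\tau=0,1,\dots$, the members of group $g$ hold the $g$th least significant binary digit of $\tau$.

To read the digit of group $g$, the team plays two batches of $R$ rounds for each $k=0,\dots,B-1$:
\begin{itemize}
\item In both batches, groups $g+1,\dots,g+k$ (modulo $B$) play $+1$, and the remaining groups other than $g$ play $-1$.
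\item Group $g$ plays $-1$ in the first batch. In the second batch it plays $+1$ if its digit is $1$, and $-1$ otherwise.
\end{itemize}
An automaton reads $1$ if, for some $k$, its reward frequencies in the two batches differ by more than $A/(8B)$. Otherwise it reads $0$. It does not store the digits it reads. It keeps only the \emph{carry} $j$, the number of ones before the first zero.

\subsection{The Algorithm}

Algorithm~\ref{alg:clock} is the program of one automaton. It uses the constant $p_*=(\sqrt5-1)/2$.

\begin{algorithm}[ht]
\caption{Local Search with a Collective Clock}\label{alg:clock}
\begin{algorithmic}[1]
\State Draw a group $g$. Set the digit to $0$, the action $\alpha$ to $-1$, and $\eta$ to $0$.
\State Become a proposer with probability $\rho$.
\Loop \Comment{One tick.}
\State Take part in reading groups $1,\dots,B$, and obtain the carry $j$.\label{ln:read}
\State Play $\alpha$ and receive $r\in\{0,1\}$, where $1$ means reward.\label{ln:probe}
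\State Play $-\alpha$ if a proposer and $\alpha$ otherwise, and receive $r'\in\{0,1\}$.
\State Draw a bit $y$ that is $1$ with probability $p_*+(r'-r-3\mu/4)/4$.\label{ln:leaf}
\State $j'\gets\min\{j,d\}$\label{ln:tree}
\If{$j'\ge\eta$}
\State If $\eta>0$, set $y\gets1$. Then, if $j'-\eta$ is odd, set $y\gets1-y$.\label{ln:value}
\If{$j'<d$}
\State Set $\eta\gets j'+1$ if $y=0$, and $\eta\gets0$ if $y=1$.\label{ln:skip}
\Else \Comment{The trial ends.}
\State If a proposer and $y=1$, set $\alpha\gets-\alpha$.\label{ln:accept}
\State Set $\eta\gets0$, and redraw the proposer status with probability $\rho$.
\EndIf
\EndIf
\State If $g\le j+1$, flip the digit.\label{ln:inc}
\State If $j\ge d+d'$, leave the loop and play $\alpha$ forever.\label{ln:stop}
\EndLoop
\end{algorithmic}
\end{algorithm}

{\bf Lines \ref{ln:read}, \ref{ln:inc} and \ref{ln:stop}.} The team reads the clock, increments it, and stops after $2^dN$ ticks.

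{\bf Lines \ref{ln:probe}--\ref{ln:leaf}.} The current and the proposed profile are each played once. The two rewards are turned into one slightly biased bit.

{\bf Lines \ref{ln:tree}--\ref{ln:accept}.} The $2^d$ bits of a trial are the leaves of a complete binary tree of NAND gates, which amplifies their bias as in \cite{Valiant1984,Braverman2021}. The tree is evaluated from left to right. The register $\eta$ records the height of a gate whose value is already known, if there is one. A proposer switches if the root has value $1$.

\section{Theoretical Analysis}\label{sec:analysis}

We first verify the Collective Clock. We then turn to arbitrary automata, treating a single automaton before the whole team. We use the standard inequalities of Hoeffding and McDiarmid without further reference.

\subsection{Correctness of the Collective Clock}

In the \emph{ideal run}, every automaton takes part in the readings but is handed the correct carry. The actual run coincides with the ideal run until the first wrong reading.

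\begin{lemma}\label{lem:read}
Let $F\in\mathcal G(W,A)$ with $A\ge W^{-1/5}$. With probability $1-O(1/W)$, all readings in the ideal run are correct.
\end{lemma}

\begin{proof}
Smoothness makes $h$ $\Lambda$-Lipschitz. Its range on the grid $\{k/B\}$ is thus at least $A-\Lambda/B\ge A/2$, and some $k$ satisfies
\[
|h((k+1)/B)-h(k/B)|\ge A/(2B).
\]
When exactly $l$ specified groups play $+1$, the actions are independently $+1$ with probability $l/B$, over the choice of groups. By McDiarmid's inequality, the payoff is then within $A/(8B)$ of $h(l/B)$, except with probability $2\exp(-2W(A/(8B\Lambda))^2)=\exp(-\Omega(W^{1/5}))$. The readings use at most $2B^2$ profiles, so we may assume this for all of them.

A digit $1$ then produces a payoff difference of at least $A/(4B)$ in some pair of batches. A digit $0$ produces no difference in any pair. There are $W^{O(1)}$ observed reward frequencies in total. For large $\kappa$, Hoeffding's inequality shows that all of them deviate from their means by less than $A/(16B)$, with probability at least $1-1/W$. Every reading is then correct.
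\end{proof}

\begin{lemma}\label{lem:compare}
There is an even $d=O(\log W)$ with the following property. Suppose a trial of the ideal run has exactly one proposer, whose switch would change $F$ by $\Delta$. Except with probability $1/(NW)$, the proposer switches if $\Delta\ge\mu$ and does not switch if $\Delta\le\mu/2$.
\end{lemma}

\begin{proof}
We first check that $y$ in line~\ref{ln:accept} is the value of the root. A leaf counts as its own ancestor at height $0$. The following invariant holds when a leaf is reached:
\begin{enumerate}
\item If $\eta>0$, the ancestor at height $\eta$ has value $1$.
\item Every ancestor at height at least $\eta$ that is a right child has a sibling of value $1$.
\end{enumerate}
This is clear for the first leaf. For any leaf, the ancestors below height $j'$ are right children, and the one at height $j'$ is a left child or the root. If $j'<\eta$, the next leaf has the same ancestors from height $\eta$ upwards, so the invariant persists. If $j'\ge\eta$, each step from height $\eta$ to height $j'$ negates the value, so line~\ref{ln:value} computes the value at height $j'$. For $j'<d$, a value $0$ forces the parent to be $1$, while a value $1$ extends property 2 to all ancestors of the next leaf. In both cases line~\ref{ln:skip} restores the invariant.

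The leaves are independent, and each is $1$ with probability $p=p_*+(\Delta-3\mu/4)/4$. In the two cases of the lemma, $p\ge p_*+\mu/16$ and $p\le p_*-\mu/16$, respectively. Two layers of gates map $p$ to $2p^2-p^4$. This map is increasing on $[0,1]$, with fixed points $0$, $p_*$, and $1$, where its derivative is $0$, $4p_*^2>1$, and $0$. Hence $O(\log(1/\mu))$ iterations move $p$ out of a fixed neighbourhood of $p_*$. A further $O(\log(NW))$ iterations bring it within $1/(NW)$ of the correct endpoint.
\end{proof}

\begin{lemma}\label{lem:search}
The ideal run ends in a $\mu$-equilibrium with probability $1-O(1/W)$.
\end{lemma}

\begin{proof}
Consider the Markov chain on profiles that performs one trial per step, but cancels all switches unless there is exactly one proposer and $\Delta>\mu/2$. Over $N$ trials, it departs from the ideal run with probability at most $NW^2\rho^2+1/W\le2/W$. Even if run forever, it makes at most $M$ moves.

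Condition on the sequence of profiles that the chain visits. The waiting times between moves are then independent geometric variables, and such a variable equals $w$ with probability at most $1/w$. If the $k$th move occurs in step $N+1$, one of the first $k$ waiting times exceeds $N/k$. Given the other $k-1$, it takes the required value with probability at most $k/N$. A move in step $N+1$ thus has probability at most $\sum_{k\le M}k^2/N\le M^3/N$.

From a profile that is not a $\mu$-equilibrium, the chain moves with probability at least $\rho(1-\rho)^{W-1}(1-1/(NW))\ge\rho/2$. So after $N$ steps it is at such a profile with probability at most $2M^3/(\rho N)=2/W$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a constant $C_0$ such that, for every $A\in[1/W,1]$, some team of identical automata with memory $O(\log(1/A)+\log\log W)$ solves every game in $\mathcal G(W,A)$ in $W^{C_0}$ rounds. It fails with probability $O(1/W)$.
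\end{theorem}

\begin{proof}
For $A\ge W^{-1/5}$, correctness follows from Lemmas~\ref{lem:read}--\ref{lem:search}. The run takes $2^dN(2B^2R+2)=W^{O(1)}$ rounds. An automaton stores its group, its position within the tick, two reward counts, $j$, $\eta$, and $O(1)$ further bits. This makes $(BR)^{O(1)}=(A^{-1}\log W)^{O(1)}$ states.

For $A<W^{-1/5}$, every automaton stores the whole clock and skips the readings. This takes $O(\log W)=O(\log(1/A))$ bits, and Lemmas~\ref{lem:compare} and~\ref{lem:search} still apply.
\end{proof}

\subsection{Sensitivity of a Single Automaton}

Consider any automaton with at most $m$ states, and put
\[
P=\tfrac12(P_++P_-),\qquad D=P_+-P_- .
\]
If the reward probability is $1/2+u$, the transition matrix is $P+uD$. We call $u$ the \emph{bias}. Note that $|D|\le2P$ entrywise. For complex $z$ with $|z|<1$, let $\mathcal R_z=(I-zP)^{-1}$.

Long-run averages are not enough for our purposes, because a team could concentrate its communication in a few special rounds. We therefore need control at all frequencies $z$. The next proof studies the convex hull of the entries of an eigenvector, an idea of Dmitriev and Dynkin \cite{Dmitriev1946}.

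\begin{lemma}\label{lem:resolvent}
For every state $s$ and all $|z|<1$, we have $|z(D\mathcal R_z)(s,s)|\le30000\,m^4$.
\end{lemma}

\begin{proof}
Let $f$ be column $s$ of $\mathcal R_z$, and let $\beta=z(Df)(s)$. We may assume $\beta\ne0$. The identity $f=\mathbf 1_s+zPf$ can be written as
\begin{equation}\label{eq:eigen}
z^{-1}f(x)=(Pf)(x)\quad(x\ne s),\qquad z^{-1}f(s)=(Pf)(s)+(Df)(s)/\beta .
\end{equation}
With $\beta$ fixed, these equations are homogeneous in $f$. Rescale $f$ so that $|f|\le1$ and some entry equals $1$. Write $z^{-1}=\lambda e^{i\theta}$ with $\lambda>1$, and define
\[
H(\omega)=\max_x\re(e^{i\omega}f(x)).
\]
Then $H$ is $1$-Lipschitz, $H(0)=1$, and $H(\omega)\ge\cos\omega$.

The points $(P_+f)(s)$ and $(P_-f)(s)$ lie in the convex hull of the entries of $f$. Their midpoint is $(Pf)(s)$, and their difference is $w=(Df)(s)\ne0$. By \eqref{eq:eigen},
\[
\re(e^{i\omega}z^{-1}f(s))\le H(\omega)-\tfrac12|\re(e^{i\omega}w)|+|w|/|\beta| .
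\]
For $x\ne s$ we simply have $\re(e^{i\omega}z^{-1}f(x))\le H(\omega)$. Hence $\lambda H(\omega+\theta)\le H(\omega)$ unless $|\cos(\omega+\arg w)|<2/|\beta|$. The exceptional angles have measure at most $4\pi/|\beta|$ on the circle.

By Dirichlet's approximation theorem, there is an integer $1\le q\le101m^2$ with $q\theta\equiv\varepsilon\pmod{2\pi}$ and $|\varepsilon|\le2\pi/(101m^2)<1/(16m^2)$. Iterating $q$ times gives
\[
\lambda^qH(\omega+\varepsilon)\le H(\omega)\quad\text{for }\omega\notin E,\qquad\text{where }|E|\le404\pi m^2/|\beta| .
\]
By reflection, assume $\varepsilon\ge0$. For $\omega\in[-\pi/3,0]$ we have $H(\omega+\varepsilon)>0$, so $H(\omega+\varepsilon)<H(\omega)$ unless $\omega\in E$. If $\varepsilon=0$, this forces $|E|\ge\pi/3$.

If $\varepsilon>0$, choose $\omega_1\in[-\pi/3,0]$ at angular distance at least $\pi/(6m)$ from $-\arg f(x)$ for every nonzero entry $f(x)$. Then $H(\omega_1)\le\cos(\pi/(6m))\le1-1/(8m^2)$, and
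\[
\int_{\omega_1}^0\bigl(H(\omega+\varepsilon)-H(\omega)\bigr)d\omega=\int_0^\varepsilon\bigl(H(y)-H(\omega_1+y)\bigr)dy\ge\varepsilon\Bigl(\frac1{8m^2}-\varepsilon\Bigr)\ge\frac{\varepsilon}{16m^2}.
\]
The integrand on the left is at most $\varepsilon$, and it is negative outside $E$. So in both cases $|E|\ge1/(16m^2)$, which gives $|\beta|\le6464\pi m^4$.
\end{proof}

A \emph{policy} specifies a bias $u_t(s)$ for every round $t$ and state $s$. For a horizon $T\ge3$, define
\begin{equation}\label{eq:K}
K=2^{21}m^7\ln T .
\end{equation}

\begin{lemma}\label{lem:sensitivity}
Let $t\le T$. Consider two policies that are bounded by $1/K$ in absolute value and differ by at most $\varepsilon$ in all rounds before $t$. From any common initial state $s_0$, they produce state distributions in round $t$ whose $\ell_1$-distance is at most $K\varepsilon$.
\end{lemma}

\begin{proof}
Assume $t\ge1$. Let $\gamma=t/(t+1)$ and $\nu(s)=\mathcal R_\gamma(s_0,s)$, so that $\sum_s\nu(s)=t+1$.

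{\bf Bounds on the Circle.} Fix states $y$ and $s$. Let $E_z(x)$ be the generating function, by length, of the $P$-paths from $x$ to $s$ that never visit $y$. Let $c_z=\mathbf 1[y=s]+z(PE_z)(y)$. Splitting paths at their last visit to $y$ gives
\[
\mathcal R_z(x,s)=E_z(x)+\mathcal R_z(x,y)\,c_z .
\]
Taking $z=\gamma$ and $x=s_0$ shows that $\nu(y)c_\gamma\le\nu(s)$. For $|z|=\gamma$, we have $|c_z|\le c_\gamma$ and $|z(DE_z)(y)|\le2c_\gamma$. Applying row $y$ of $zD$ to the identity and using Lemma~\ref{lem:resolvent}, we get
\begin{equation}\label{eq:circle}
\nu(y)\,|z(D\mathcal R_z)(y,s)|\le2^{15}m^4\nu(s).
\end{equation}
We also have $|\mathcal R_z(s_0,s)|\le\nu(s)$ on this circle.

{\bf Bounds in Time.} Spijker's lemma \cite{Spijker1991} states that if $\varphi$ is a quotient of polynomials of degree at most $m$, without poles on a circle, then $\int|\varphi'(z)|\,|dz|\le2\pi m\max|\varphi|$ over that circle. We use it as in the proof of the Kreiss matrix theorem. If such a function $\varphi=\sum_r\varphi_rz^r$ is analytic for $|z|<1$, Cauchy's formula for $\varphi'$ gives $r\gamma^r|\varphi_r|\le m\max_{|z|=\gamma}|\varphi|$. The entries of $z\mathcal R_z$ and $zD\mathcal R_z$ are of this kind by Cramer's rule. With \eqref{eq:circle}, we obtain
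\begin{equation}\label{eq:time}
\gamma^rP^r(s_0,s)\le\frac{m\,\nu(s)}{r+1}\quad(r\ge0),\qquad
\nu(y)\gamma^r|(DP^{r-1})(y,s)|\le\frac{2^{15}m^5\nu(s)}{r}\quad(r\ge1).
\end{equation}

{\bf Expansion in the Biases.} The probability of state $s$ in round $r$ is a polynomial in the variables $u_j(y)$, $j<r$. The absolute values of its coefficients of degree $k$ sum to at most $w^{(k)}_r(s)$, where
\[
w^{(0)}_r(s)=P^r(s_0,s),\qquad w^{(k)}_r(s)=\sum_{j<r}\sum_yw_j^{(k-1)}(y)\,|(DP^{r-j-1})(y,s)| .
\]
For $r\le T$ we have $\sum_{j<r}\frac1{(j+1)(r-j)}\le\frac{4\ln T}{r+1}$. Induction on $k$ with \eqref{eq:time} therefore gives
\[
\gamma^rw_r^{(k)}(s)\le\frac{mK_0^k\,\nu(s)}{r+1},\qquad K_0=2^{17}m^6\ln T .
\]
Since $\gamma^{-t}\le e$, it follows that $\sum_sw_t^{(k)}(s)\le emK_0^k$. Under the two policies, a monomial of degree $k$ differs by at most $k\varepsilon K^{1-k}$. As $K\ge2K_0$, the $\ell_1$-distance is at most
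\[
emK_0\varepsilon\sum_{k\ge1}k\,2^{1-k}=4emK_0\varepsilon\le K\varepsilon .\qedhere
\]
\end{proof}

\subsection{Forecasting the Team}

We now consider an arbitrary team playing the additive game \eqref{eq:additive}, with horizon $T$ and with $K$ as in \eqref{eq:K}. A \emph{test} is a family $\psi=(\psi_i)$ of functions $\psi_i:S_i\to[-1,1]$. Its correlation with the hidden signs in round $t$ is
\[
\av{\psi}_t=\frac1W\sum_{i=1}^W\sigma_i\psi_i(X_i(t)).
\]
The output functions form a test $G$, and the actual bias in round $t$ is $u_t=\av G_t/4$.

A \emph{path} is a sequence $v=(v_t)_{0\le t<T}$ with $|v_t|\le1/(2K)$. We write $\clip$ for the projection onto $[-1/(2K),1/(2K)]$, and $\|v\|_r=\max_{t<r}|v_t|$, with $\|v\|_0=0$. For a path $v$, define the test $\Phi_r^v\psi$ by
\[
(\Phi_r^v\psi)_i=(P_i+v_0D_i)\cdots(P_i+v_{r-1}D_i)\,\psi_i .
\]
It gives the expected value of $\psi$ after $r$ rounds with biases $v$. The next lemma says that this forecast is accurate whenever the actual biases stay near $v$, however they depend on the states.

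\begin{lemma}\label{lem:tube}
Fix $\sigma$, a path $v$, a test $\psi$, integers $a,r\ge0$ with $a+r\le T$, and numbers $\xi>0$ and $0\le\varepsilon\le1/(2K)$. The probability that both
\[
|u_{a+t}-v_t|\le\varepsilon\ \text{ for all }t<r\qquad\text{and}\qquad|\av\psi_{a+r}-\av{\Phi_r^v\psi}_a|>K\varepsilon+\xi
\]
is at most $2e^{-W\xi^2/2}$.
\end{lemma}

\begin{proof}
Define $V_{i,r}(s)=\exp(\xi\sigma_i\psi_i(s))$ and, for $t<r$,
\[
V_{i,t}(s)=\max_{|u-v_t|\le\varepsilon}\bigl((P_i+uD_i)V_{i,t+1}\bigr)(s).
\]
Given the current states, the bias is determined and the automata move independently. Hence
\[
Z_t=\mathbf 1\bigl[\,|u_{a+j}-v_j|\le\varepsilon\text{ for all }j<t\,\bigr]\prod_iV_{i,t}(X_i(a+t))
\]
is a supermartingale. The maximizers form a policy for automaton $i$ that is bounded by $1/K$ and lies within $\varepsilon$ of $v$. Under this policy, $V_{i,0}(s)$ is the expected value of $V_{i,r}$ after $r$ rounds from $s$. Lemma~\ref{lem:sensitivity} and Hoeffding's lemma give
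\[
V_{i,0}(s)\le\exp\bigl(\xi\sigma_i(\Phi_r^v\psi)_i(s)+\xi K\varepsilon+\xi^2/2\bigr).
\]
On the event of the lemma with a positive deviation, we thus have $Z_r/Z_0\ge e^{W\xi^2/2}$. Markov's inequality bounds its probability by $e^{-W\xi^2/2}$. Replacing $\psi$ with $-\psi$ covers negative deviations.
\end{proof}

We cannot apply Lemma~\ref{lem:tube} to all paths at once, since $T$ is much larger than $W$ and there are too many of them. Instead we build a small dictionary of paths that does not depend on $\sigma$. Let
\[
\xi=W^{-1/8},\qquad k=\lceil\xi^{-2}\ln T\rceil,\qquad J=\lceil\log_2W\rceil .
\]
Let $\mathcal D_0$ contain only the zero path. Let $\mathcal D_{j+1}$ consist of all paths
\[
r\mapsto\clip\Bigl(\frac1{4k}\sum_{l=1}^k\varsigma_l\,(\Phi_r^qG)_{i_l}(s_l)\Bigr),
\]
where $q\in\mathcal D_j$, $\varsigma_l\in\{-1,+1\}$, $1\le i_l\le W$, and $s_l\in S_{i_l}$. The \emph{dictionary} $\mathcal D=\bigcup_{j\le J}\mathcal D_j$ has at most $(J+1)(2Wm)^{kJ}$ members.

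For a path $v$, define the sequence $\Gamma_av$ by
\[
(\Gamma_av)_r=\av{\Phi_r^vG}_a/4 .
\]
It forecasts the biases that the team would produce from round $a$ onwards if it were exposed to $v$. The dictionary can imitate $\Gamma_a$, by Maurey's sampling argument \cite{Pisier1981}.

\begin{lemma}\label{lem:sample}
For any signs, any states in round $a$, and any $q\in\mathcal D_j$, some $q'\in\mathcal D_{j+1}$ satisfies $\|q'-\clip(\Gamma_aq)\|_T\le\xi$.
\end{lemma}

\begin{proof}
Draw $i_1,\dots,i_k$ independently and uniformly, and put $\varsigma_l=\sigma_{i_l}$ and $s_l=X_{i_l}(a)$. Before clipping, entry $r$ is an average of $k$ independent variables in $[-1/4,1/4]$ with mean $(\Gamma_aq)_r$. Some entry deviates by more than $\xi$ with probability at most $2Te^{-8k\xi^2}<1$. Clipping does not increase distances.
\end{proof}

\subsection{The Time--Memory Tradeoff}

Let the signs $\sigma_i$ be independent with mean $b\in[0,1]$, and independent of the initial states. In this subsection we assume that
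\begin{equation}\label{eq:hyp}
T\ge W,\qquad bK\le1,\qquad \ln(2K)\cdot\ln T\le(\ln W)^2/112 .
\end{equation}
We will describe the actual biases over longer and longer windows. At each stage we concatenate $n$ descriptions and compress the result back into a single member of $\mathcal D$, losing a factor $2K$ in accuracy. Put
\[
n=\lceil W^{1/4}\rceil,\qquad L=\Bigl\lceil\frac{4\ln T}{\ln W}\Bigr\rceil,\qquad\varepsilon_\ell=(2K)^\ell\xi,\qquad\delta=b+2\xi+K\varepsilon_L .
\]
Then $n^L\ge T$. Also $L+2\le7\ln T/\ln W$, so $(2K)^{L+2}\le W^{1/16}$. Consequently,
\begin{equation}\label{eq:small}
\varepsilon_L\le\frac1{2K},\qquad\delta\le b+\frac{W^{-1/16}}{2K}\le\frac2K .
\end{equation}

Let $\mathcal V$ consist of the paths obtained as follows: choose $\ell\le L$, concatenate the first $\min\{n^\ell,T\}$ entries of $n$ members of $\mathcal D$, and truncate or pad with zeros to length $T$. Taking $\ell=L$ shows that $\mathcal D\subseteq\mathcal V$. Let $\Psi$ consist of $G$ and all families
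\begin{equation}\label{eq:tests}
\frac{\Phi_r^vG-\Phi_r^{v'}G}{K\|v-v'\|_r},\qquad v,v'\in\mathcal V,\quad r<T,\quad\|v-v'\|_r>0 .
\end{equation}
These are tests by Lemma~\ref{lem:sensitivity}. Neither $\mathcal V$ nor $\Psi$ depends on $\sigma$.

\begin{lemma}\label{lem:good}
With probability at least $1-e^{-\sqrt W}$, the following hold for all $v\in\mathcal V$, $\psi\in\Psi$, $\ell\le L$, and $a,r\ge0$ with $a+r\le T$:
\begin{enumerate}
\item[(i)] If $|u_{a+t}-v_t|\le\varepsilon_\ell$ for all $t<r$, then $|\av\psi_{a+r}-\av{\Phi_r^v\psi}_a|\le K\varepsilon_\ell+\xi$.
\item[(ii)] $|\av{\Phi_r^v\psi}_0|\le b+\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each instance fails with probability at most $2e^{-W^{3/4}/2}$. For (i) this is Lemma~\ref{lem:tube}. For (ii) it is Hoeffding's inequality over $\sigma$, given the initial states. By \eqref{eq:hyp}, $m\le W$ and $\ln T\le\ln^2W$. The logarithm of the number of instances is therefore
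\[
O(nkJ\ln(Wm)+\ln T)=O(W^{1/2}\ln^4W),
\]
and a union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:compress}
Suppose (i) and (ii) hold. Then, for all $0\le a<a'\le T$ and $\ell\le L$ with $a'-a\le n^\ell$, some $q\in\mathcal D$ satisfies
\begin{equation}\label{eq:describe}
|u_{a+t}-q_t|\le\varepsilon_\ell\quad\text{for all }t<a'-a .
\end{equation}
Moreover, for all $a<T$,
\begin{equation}\label{eq:uninformed}
|\av\psi_a|\le\delta\quad\text{for all }\psi\in\Psi .
\end{equation}
\end{lemma}

\begin{proof}
For $a=0$, \eqref{eq:uninformed} follows from (ii) with $r=0$. For $a\ge1$, it follows from \eqref{eq:describe} for the window $[0,a)$ with $\ell=L$. Indeed, (i) and (ii) then give
\[
|\av\psi_a|\le|\av{\Phi_a^q\psi}_0|+K\varepsilon_L+\xi\le\delta .
\]
It remains to prove \eqref{eq:describe}. We use induction on $a'$ and, for fixed $a'$, induction on $\ell$. Since $a<a'$, we may use \eqref{eq:uninformed} in round $a$. Applied to the tests \eqref{eq:tests}, it shows that $\Gamma_a$ is a contraction on $\mathcal V$:
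\begin{equation}\label{eq:contract}
|(\Gamma_av)_r-(\Gamma_av')_r|\le\frac{\delta K}4\|v-v'\|_r\le\frac12\|v-v'\|_r\qquad(v,v'\in\mathcal V,\ r<T).
\end{equation}

{\bf The Case $\ell=0$.} Here $a'=a+1$. The bias $u_a$ is entry $0$ of $\Gamma_a0$, and $|u_a|\le\delta/4\le1/(2K)$, so clipping does not change it. Lemma~\ref{lem:sample} gives $q\in\mathcal D_1$ with $|u_a-q_0|\le\xi=\varepsilon_0$.

{\bf The Case $\ell\ge1$.} Write $\tilde u_t=u_{a+t}$, $\varepsilon=\varepsilon_{\ell-1}$, and $\|\cdot\|=\|\cdot\|_{a'-a}$. Split $[a,a')$ into at most $n$ consecutive windows of length $n^{\ell-1}$, the last possibly shorter. The induction hypothesis covers each of them. Concatenating their descriptions gives $v\in\mathcal V$ with $\|\tilde u-v\|\le\varepsilon$. By (i) with $\psi=G$, we have $\|\tilde u-\Gamma_av\|\le(K\varepsilon+\xi)/4$. Since $\xi\le\varepsilon$ and $K\ge5$,
\[
\|v-\Gamma_av\|\le K\varepsilon/2 .
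\]
Thus $v$ is nearly a fixed point of a contraction, and we can recover it by iteration inside the dictionary. Let $q^0=0$, and obtain $q^{j+1}\in\mathcal D_{j+1}$ from $q^j$ by Lemma~\ref{lem:sample}. Using $\clip(v)=v$ and \eqref{eq:contract},
\[
\|q^{j+1}-v\|\le\xi+\|\Gamma_aq^j-v\|\le\xi+\tfrac12\|q^j-v\|+K\varepsilon/2 .
\]
Hence $\|q^J-v\|\le2^{-J}+2\xi+K\varepsilon\le(K+3)\varepsilon$. It follows that $\|q^J-\tilde u\|\le(K+4)\varepsilon\le\varepsilon_\ell$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider any team of $W$ automata with at most $m$ states each, playing the additive game with independent signs of mean $b$. Let $K=2^{21}m^7\ln T$ and assume \eqref{eq:hyp}. Then, with probability at least $1-e^{-\sqrt W}$,
\[
\Bigl|F_\sigma(\alpha(t))-\frac12\Bigr|\le\frac{b+W^{-1/16}}4\qquad\text{in every round }t<T .
\]
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:good} and~\ref{lem:compress}, take $\psi=G$ in \eqref{eq:uninformed}, and use \eqref{eq:small}.
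\end{proof}

\paragraph{Remark 1.} Always playing $+1$ earns $1/2+b/4$ in expectation. The theorem therefore says that learning gains essentially nothing, even for a single round. For $b=0$, beating chance by a constant within $W^C$ rounds requires $W^{\Omega(1/C)}$ states, and a team with $(\log W)^{O(1)}$ states needs $W^{\Omega(\log W/\log\log W)}$ rounds.

\subsection{The Memory Law}

The term $\log\log W$ arises because all $W$ automata must settle on the right action.

\begin{lemma}\label{lem:settle}
Let the signs be independent with mean $b\in[0,1/2]$. The probability that a team eventually plays $\sigma$ forever in the game $F_\sigma$ is at most $\exp(-W9^{-m}/8)$.
\end{lemma}

\begin{proof}
The bias always lies in $[-1/4,1/4]$. Over this range, each entry of $P_i+uD_i$ varies by at most a factor $3$, so reachability between states does not depend on the bias. Let $Y_{i,\pm}$ be the set of states from which only states with output $\pm1$ are reachable, counting the state itself. These two sets are disjoint and closed. From outside $Y_{i,\sigma_i}$, the wrong action appears within $m$ rounds with probability bounded away from zero. So, almost surely, an automaton that eventually plays $\sigma_i$ forever enters $Y_{i,\sigma_i}$.

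Let $V_{i,\pm}(s)$ be the largest probability of reaching $Y_{i,\pm}$ from $s$ when a controller picks a bias in $\{-1/4,1/4\}$ in each round. In a finite Markov decision process, this maximum is attained by a stationary policy and satisfies the optimality equations \cite[Chapter 7]{Puterman1994}. By linearity, $(P_i+uD_i)V_{i,\pm}\le V_{i,\pm}$ for all $|u|\le1/4$. Hence $\prod_iV_{i,\sigma_i}(X_i(t))$ is a supermartingale. Given $\sigma$ and the initial states, the probability in the lemma is thus at most $\prod_iV_{i,\sigma_i}(X_i(0))$.

We compare policies in the manner of Hellman and Cover. By the forest formula \cite[Chapter 6, Lemma 3.3]{Freidlin1998}, a hitting probability in a chain with at most $m$ states is a quotient of two sums of products of at most $m$ transition probabilities. Which products occur depends only on the support of the chain. Changing the stationary policy therefore changes a hitting probability by at most a factor $9^m$. Under the optimal policy for $Y_{i,+}$, this gives
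\[
V_{i,+}(s)+9^{-m}V_{i,-}(s)\le1 .
\]
One of the two values is thus at most $1-9^{-m}/2$. Each sign has probability at least $1/4$, so the expected product is at most $(1-9^{-m}/8)^W$.
\end{proof}

\begin{theorem}\label{thm:law}
Fix $C\ge\max\{C_0,1\}$. For all sufficiently large $W$ and all $A\in[1/W,1/8]$, the least memory of a team that solves every game in $\mathcal G(W,A)$ in $W^C$ rounds is
\[
\Theta\bigl(\log(1/A)+\log\log W\bigr).
\]
The implicit constants depend only on $\Lambda$, $c$, and $C$. The same holds if the class is restricted to its additive games.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, draw independent signs with mean $b=2A+W^{-1/3}\le1/2$. With probability $1-o(1)$, we have $\sum_i\sigma_i\ge2AW$, and then $F_\sigma\in\mathcal G(W,A)$. So with overall probability at least $1/2$, the team plays $\sigma$ in all rounds $t\ge W^C$. Lemma~\ref{lem:settle} gives
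\begin{equation}\label{eq:logW}
m\ge\log_9(W/6).
\end{equation}
Let $T=\lceil W^C\rceil+1$. The payoff in round $T-1$ is $3/4$ with probability at least $1/2$. By Theorem~\ref{thm:lower}, \eqref{eq:hyp} must fail, so
\[
K>1/b\qquad\text{or}\qquad2K>W^{1/(112(C+1))}.
\]
Since $A\ge1/W$, we have $b\le3A^{1/3}$. In both cases, $3K\ge A^{-1/(112(C+1))}$. By \eqref{eq:K} and \eqref{eq:logW}, $K=O(m^8)$. Hence $\log m\ge\Omega(\log(1/A))-O(1)$, while \eqref{eq:logW} gives $\log m\ge\log\log W-O(1)$. Averaging these bounds proves the theorem.
\end{proof}

\paragraph{Remark 2.} The individual signal is exactly $1/(2W)$ in every additive game. Nevertheless, the number of states required ranges from polylogarithmic to polynomial in $W$ as $A$ decreases. The individual signal-to-noise ratio therefore does not determine the memory that is needed.

\section{Consequences for the Goore Game and for Pattern Recognition}\label{sec:consequences}

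\subsection{The Exact Optimum of the Goore Game}

\begin{corollary}\label{cor:goore}
Fix $\Lambda$, $c$, and $A_0>0$. There is a team of identical automata with $(\log W)^{O(1)}$ states that has the following property. Let $f:[0,1]\to[0,1]$ be $\Lambda$-Lipschitz with $\max f-\min f\ge A_0$. Suppose that every non-optimal number of yes votes has a neighbouring number whose payoff is larger by at least $W^{-c}$. Then, with probability $1-O(1/W)$, the team settles on an exactly optimal number of yes votes within $W^{O(1)}$ rounds.
\end{corollary}

\begin{proof}
The game is $\Lambda$-smooth, and $|h-f|\le\Lambda/(2\sqrt W)$. Its team signal is thus at least $A_0/2$, and each $\mu$-equilibrium is optimal. Apply Theorem~\ref{thm:upper}.
\end{proof}

\subsection{The Value of Local Feedback}

Consider learning a conjunction of unnegated inputs $x_1,\dots,x_W$. The target contains $x_i$ if $\sigma_i=+1$, and the learned clause contains $x_i$ if $\alpha_i=+1$. In a training example, one uniformly chosen input is $0$ and the others are $1$. The label is the value of the target, inverted with probability $1/4$. In each round, every automaton is rewarded if the clause classifies an independently drawn example correctly. This is the accuracy-based training that \cite[Remark 2]{Granmo2018} contrasts with the Tsetlin Machine.

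\begin{corollary}\label{cor:clause}
For a uniformly random target, any team that reaches accuracy $0.51$ in polynomial time with constant probability needs $W^{\Omega(1)}$ states. If each automaton also sees the value of its own input in its example, then $O(\log W)$ states suffice to recover any target in polynomial time, with probability $1-O(1/W)$.
\end{corollary}

\begin{proof}
On the example with $x_i=0$, the clause agrees with the target exactly when $\alpha_i=\sigma_i$. The accuracy is therefore $F_\sigma(\alpha)$, and Theorem~\ref{thm:lower} with $b=0$ proves the first claim.

For the second claim, automaton $i$ ignores examples with $x_i=1$. On the others, it moves a counter by $\alpha_i$ on reward and by $-\alpha_i$ on penalty. Each move equals $\sigma_i$ with probability $3/4$. The counter starts at $0$ and stops at $\pm\lceil2\log_3W\rceil$, after which the automaton plays its sign. By the gambler's ruin formula, it stops at the wrong end with probability at most $W^{-2}$. It stops after $O(W\log W)$ rounds in expectation, so Markov's inequality and a union bound finish the proof.
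\end{proof}

The counter in this proof is not the Tsetlin Machine's feedback table. The corollary concerns the design principle, namely that an automaton should be told the value of its own literal.

\section{Conclusion and Further Work}\label{sec:conclusion}

We have determined, up to constant factors in bits, the memory that a team of finite-state automata needs to learn from a global reward in polynomial time. When the team can move the payoff by a constant from the outset, as in the Goore Game, $O(\log\log W)$ bits overcome the vanishing signal-to-noise ratio. When the team signal is polynomially small, $\Omega(\log W)$ bits are needed even for additive payoffs, and local feedback gives an exponential saving.

Several questions remain open. First, our bounds determine the number of states only up to a polynomial, and we have not optimized the exponents. Second, Theorem~\ref{thm:lower} gives only a quasi-polynomial time bound for small automata. We expect, but have not proved, that teams with $W^{o(1)}$ states need $\exp(W^{\Omega(1)})$ rounds when $b=0$. Third, our lower bounds use the classical rule that rewards are drawn independently for each automaton. Theorem~\ref{thm:upper} holds unchanged when all automata share one draw, but we have no matching lower bound in that case. Finally, the Collective Clock starts from a common time and eventually stops. A self-stabilizing version would be needed for environments that change.

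\end{document}
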